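# Which Covering Numbers Can a POMDP Have? A Universality Theorem for Reachable Belief Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering number of the reachable belief space has been proposed as a replacement for state-space size in measuring the difficulty of partially observable Markov decision processes (POMDPs). We determine which functions of the radius $\delta$ occur as the covering number of a finite POMDP with rational probabilities, up to a factor $2^{O(\sqrt{\log(1/\delta)})}$. They are exactly the monotone functions that can be enumerated from below and grow by a bounded factor when $\delta$ is halved. The reason is a universality theorem. Every computably enumerable set of rational beliefs over $d$ states reappears, rescaled, as an isolated part of the reachable belief space of a POMDP with $d+O(1)$ states, and the rest of that space contributes only the factor above. Consequently, once the number of states is large, no algorithm estimates the covering number much better in the worst case than the number of states does. The construction also shows that the optimal probabilities of reaching a goal in rational POMDPs are exactly the numbers in $[0,1]$ that can be enumerated from below. Our results concern the standard covering number, which counts reachable beliefs regardless of their probability.

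## Introduction

A central question in POMDP research is what makes one problem harder than another. Hsu, Lee, and Rong (2007) showed that discounted planning takes time polynomial in the *covering number*, the number of small balls needed to cover all reachable beliefs. Zhang, Littman, and Chen (2012) argued that the same quantity predicts the difficulty of learning, and does so better than the number of states. It has since been used in heuristic planning (Zhang, Hsu, and Lee 2014) and in offline evaluation (Zhu and Lu 2026).

To use this measure, one needs to know how it can behave and how to evaluate it. Zhang, Littman, and Chen pointed out that no algorithm for computing it had been published. They proposed two estimators, one with a guarantee under a contraction assumption, and Zhang et al. (2016) added a more scalable one. In the study of hidden Markov processes, the covering number is commonly described by a power law in the radius (Jurgens and Crutchfield 2021). Since beliefs are generated by finitely many projective maps, it is natural to expect regularity of this kind.

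In this paper, we show that there is almost none. For a POMDP with rational probabilities, two constraints are immediate. Reachable beliefs can be listed by a program, and they lie in a simplex of fixed dimension. We prove that, up to a factor $2^{O(\sqrt{\log(1/\delta)})}$, *these are the only constraints on the covering number*. The construction needs only a constant number of states beyond those that the dimension requires. It yields a description of all possible covering exponents and a nearly optimal limit on estimation. It also settles, to the same accuracy, how the covering numbers of beliefs and of prediction vectors can be related, a question raised by Zhang, Littman, and Chen.

The closest earlier results concern probabilistic automata. Building on an equality test of Freivalds (1981), Condon and Lipton (1989) proved that the maximal acceptance probability cannot be approximated, and Madani, Hanks, and Condon (2003) transferred this to undiscounted planning. Their automata grow with the machine being simulated. For automata of fixed size, comparison with an exact threshold is undecidable (Blondel and Canterini 2003; Rote 2025). These results control a supremum over runs, whereas we must control the set of outcomes of all runs, at all scales. A constant penalty for an incorrect run does not suffice, because a shrunken copy of a large set is still large at small scales. We make the penalty exponential in the distance between a run's output and the permitted outputs, while keeping the set of possible penalties sparse.

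Several ingredients are borrowed. Our zero test is a form of Freivalds' test, and weighted automata were used to police counter machines by Almagor, Boker, and Kupferman (2011). Restarting after a failure is also standard (Condon and Lipton 1989). The form of our answer resembles the description by Hochman and Meyerovitch (2010) of the entropies of multidimensional shifts of finite type.

## Preliminaries

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $\Omega(a,s',z)$, and an initial belief $b_0$. It is *rational* if all these probabilities are rational. After action $a$ and an observation $z$ of positive probability, belief $b$ becomes

$$b^{a,z}(s')\ \propto\ \Omega(a,s',z)\sum_{s\in S} b(s)\,T(s,a,s').$$

The *reachable belief space* $\mathcal R$ consists of all beliefs obtained from $b_0$ by finitely many updates. We write $\Delta_d$ for the simplex of distributions on $d$ states and $e_s$ for the point mass at $s$. Distances are in $L^1$, and logarithms have base 2.

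**Definition 1.** *For a subset $B$ of a simplex, the covering number $C_B(\delta)$ is the least number of closed balls of radius $\delta$, centered in the simplex, that cover $B$.*

Drop the last coordinate and count the half-open dyadic cubes of side $2^{-k}$ that meet $B$. This count equals $C_B(2^{-k})$ up to factors depending only on the dimension. Hence multiplying the radius by a constant, or applying an injective affine map, changes covering numbers by constant factors.

A set is *enumerable* if a program lists its elements. It may be finite or empty. Real numbers $a_1,a_2,\dots$ are *enumerable from below* if the pairs $(m,q)$ with $q$ rational and $q<a_m$ form an enumerable set. The same term applies to a single number.

**Definition 2.** *For an integer $D\ge0$, a $D$-profile is a function $f:\mathbb N\to\mathbb N$ that is enumerable from below and satisfies $0\le f(k+1)-f(k)\le D$ for all $k$. A profile is a $D$-profile for some $D$.*

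We use two classical facts. First, counter programs with increments and "test for zero, otherwise decrement" instructions compute all partial computable functions (Minsky 1967). Second, there are $2^{O(\sqrt V)}$ multisets of positive integers with sum at most $V$ (Hardy and Ramanujan 1918). Constants in $O(\cdot)$ may depend on the POMDP, but never on the radius.

## Prescribing the Reachable Belief Space

In this section, we state the universality theorem and describe its construction. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Given an integer $\lambda\ge2$ and a program enumerating a set $X$ of rational points of $\Delta_d$, one can compute a rational POMDP with states $1,\dots,d$ and $c$ auxiliary states, one of them called $*$. It has two observations and an absolutely bounded number of actions, and it satisfies:*

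1. *For every $x\in X$, the belief $(\lambda x+e_*)/(\lambda+1)$ is reachable, and some policy reaches it with probability one.*
2. *Every other reachable belief puts mass at least $\lambda/(\lambda+1)$ on a single auxiliary state.*
3. $\log C_{\mathcal R}(2^{-k})=\log\bigl(1+C_X(2^{-k})\bigr)+O(\sqrt k)$.

Parts 1 and 2 say that a copy of $X$ lies at positive distance from the rest of $\mathcal R$. The closure of this copy can be a circle, a Menger sponge, or the closure of any other computable sequence of rational points. Part 3 says that the computation needed to produce the copy adds little to the covering number.

### Counter Machines with Audits

An *audit machine* is a finite directed graph with a start vertex and a final vertex, the latter having no outgoing edges. It acts on $h$ integer counters and a *register* $\nu\in\mathbb N^d$, all initially zero. Each edge carries one instruction:

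- *add* a fixed integer vector to the counters;
- *audit* a counter, which sets it to zero at a cost equal to its absolute value;
- *emit*, which adds 1 to $\nu_1$;
- *rotate*, which replaces $\nu$ by $(\nu_2,\dots,\nu_d,\nu_1)$.

A *run* is any path from the start vertex, so no instruction ever blocks. A run is *complete* if it ends at the final vertex. Its *cost* $V$ is the sum of its audit costs. We write $|\nu|=\sum_j\nu_j$.

In programs, `repeat {P}` executes `P` any number of times, possibly zero. We use two macros, where `t` is a private counter that is zero between uses:

```
clear x:     repeat { x -= 1 }; audit x
add x to y:  repeat { x -= 1; t += 1; y += 1 }; audit x;
             repeat { t -= 1; x += 1 }; audit t
```

Each macro has an execution of cost zero exactly when $x\ge0$. If the loops of the second macro run $a$ and $a'$ times, its cost is $|x-a|+|a-a'|$. Therefore:

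> **Copy rule.** The amount added to $y$ and the new value of $x$ both differ from the old value of $x$ by at most the cost of the macro.

Fix a counter program that halts on $(p,N,J,M,\mathit{last})$ exactly when $(N,J,M,\mathit{last})$ belongs to the $p$-th enumerable subset of $\mathbb N^4$. We simulate its zero branches by audits. We simulate each decrement branch by a decrement followed by the second macro with $y$ omitted. On nonnegative inputs, an execution of cost zero follows the true computation, so it can reach the end exactly when the program halts.

The routine `CHECK` adds $p$, $N$, $J$, $M$ and $\mathit{last}$ to five work counters, runs this simulation, and clears all work counters. The work counters are zero afterward, whatever the cost.

Let $x_1,x_2,\dots$ enumerate $X$. Compute positive integers $N_i$ such that $N_ix_i$ is an integer vector and $N_{i+1}\ge2N_i$. Let $p$ be an index of the enumerable set

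$$\bigl\{\,(N_i,\ jN_i,\ N_i\,x_i(j),\ \mathbf 1[j=d])\ :\ x_i\text{ is listed},\ 1\le j\le d\,\bigr\}.\tag{1}$$

Algorithm 1 guesses a scale $N$ and emits one coordinate in each pass. It verifies each coordinate $N$ times.

**Algorithm 1: Repeated Verification**

```
 1  N += 1; repeat { N += 1 }
 2  add N to U
 3  do
 4      choose last in {0,1}        (stored in the vertex)
 5      repeat { M += 1; U -= 1; emit }
 6      add N to J; add N to L
 7      repeat { L -= 1; CHECK }; audit L
 8      clear M; rotate
 9  until last = 1
10  audit U; clear N; clear J
```

The graph of this machine and its number of counters depend on neither $d$ nor $X$. The set $X$ enters only through the constant $p$. Every complete run ends with all counters zero.

**Lemma 1.** *The complete runs of cost zero produce exactly the registers $N_ix_i$. A complete run of cost $V$ has either $|\nu|\le(2d+3)V$, or $\|\nu-N_ix_i\|\le dV$ for some $i$.*

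### From Machines to POMDPs

Put $\Lambda=2\lambda^2$. The *penalty* of a run is

$$F=\prod_{\text{audits}}\frac{\Lambda^{y}+\Lambda^{-y}}2,$$

where $y$ is the value found by the audit. A run of cost zero has $F=1$, and every run has $F\ge\lambda^{2V}$. The penalty depends only on the multiset of nonzero audit costs. Thus runs of cost at most $V$ have only $2^{O(\sqrt V)}$ different penalties.

Let $\Sigma$ consist of the edges of the machine and one more letter, *stop*. We define nonnegative matrices $W_\sigma$, for $\sigma\in\Sigma$, on the state $*$ and three groups of states. Weights not mentioned are zero.

**Register.** This group has states $1,\dots,d$ and a *source*. All its weights are 1. A rotate edge permutes $1,\dots,d$ as it permutes the entries of $\nu$, and all other letters fix these states. Every edge sends the source to itself. An emit edge also sends the source to state 1. The letter *stop* sends the source nowhere.

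**Gate.** This group has states $(q,\tau,\mu)$, where $q$ is a vertex, $\tau\in\{-1,1\}^h$ and $\mu\in\{0,1\}$. An edge from $q$ to $q'$ acts on $(q,\tau,\mu)$ as follows.

- If it adds the vector $a$, it leads to $(q',\tau,\mu)$ with weight $\Lambda^{\tau\cdot a}$.
- If it audits a counter, it leads with weight $1/2$ to each of the two states $(q',\tau',\mu)$ in which $\tau'$ agrees with $\tau$ on all other counters.
- If it emits or rotates, it leads to $(q',\tau,\mu)$ with weight 1. An emit edge also sends $(q,\tau,0)$ to $(q',\tau,1)$ with weight 1.

When $q$ is final, *stop* sends $(q,\tau,1)$ to $*$ with weight $1/\lambda$.

**Cloak.** Let $\rho\ge\Lambda$ be the largest row sum defined so far, and put $\Theta=2\lambda\rho$. The cloak has one state for each vertex, and a state $\bot$. An edge from $q$ to $q'$ sends cloak state $q$ to cloak state $q'$. The letter *stop* sends the final cloak state nowhere. In every other case a cloak state goes to $\bot$, and so does $*$ under every letter. All these weights are $\Theta$.

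The initial row vector $v_0$ has weight 1 on the source, $\Theta$ on the cloak state of the start vertex $q_0$, and $2^{-h}$ on each $(q_0,\tau,0)$. For a word $w$, let $W_w$ be the product of its matrices. Call $w$ *finished* if it consists of a complete run, then *stop*, then any $t\ge0$ further letters.

The gate computes the penalty. The cloak outweighs everything else until a word is finished, which hides the intermediate stages of the computation.

**Lemma 2.**

1. *If $w$ is finished and its run has register $\nu$ and penalty $F$, then $v_0W_w$ consists of a cyclic shift of $\nu$ on $1,\dots,d$ and weight $|\nu|F\Theta^t/\lambda$ on one other state. For $t=0$ there is no shift and that state is $*$. For $t>0$ it is $\bot$.*
2. *If $w$ is unfinished and has length $t$, one cloak state carries at least $\lambda2^t$ times the weight of all other states together. Unfinished words of length at most $t$ give $2^{O(\sqrt t)}$ distinct vectors $v_0W_w$.*

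To obtain the POMDP, let $A=\Sigma$ and add a *reset state* $r$, with $b_0=e_r$. Action $\sigma$ moves among the old states according to $W_\sigma/(2\Theta)$. From $r$ it moves according to $v_0W_\sigma/(2\Theta\|v_0\|)$. All remaining probability, which is at least $1/2$ in every row, goes to $r$. The observation tells whether the new state is $r$. Thus

$$\mathcal R=\{e_r\}\cup\left\{\frac{v_0W_w}{\|v_0W_w\|}\ :\ w\text{ nonempty},\ v_0W_w\ne0\right\}.\tag{2}$$

If the environment instead draws the letter uniformly and displays it, we get a hidden Markov model, with outputs on transitions, that has the same reachable beliefs.

## The Covering Numbers of Finite POMDPs

We now turn from sets to their covering numbers and present the main result.

**Theorem 2.**

1. *Every rational POMDP with $n$ states has an $(n-1)$-profile $f$ with $\log C_{\mathcal R}(2^{-k})=f(k)+O(1)$.*
2. *For every $D\ge1$ and every $D$-profile $f$, some rational POMDP with $D+1+c$ states has $\log C_{\mathcal R}(2^{-k})=f(k)+O(\sqrt k)$.*

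The following lemma supplies profiles with prescribed behavior at widely separated scales.

**Lemma 3.** *Let $a_1,a_2,\dots\in[0,D]$ be enumerable from below. There is a $D$-profile $f$ such that $f(m!)/m!=a_m+o(1)$, and $f(k)/k$ has the same lower and upper limits as $(a_m)$.*

The *lower and upper covering exponents* of a POMDP are the lower and upper limits of $\log C_{\mathcal R}(\delta)/\log(1/\delta)$ as $\delta\to0$. They are the box dimensions of $\mathcal R$.

**Corollary 1.** *Real numbers $0\le\alpha\le\beta$ are the lower and upper covering exponents of a rational POMDP if and only if*

$$\alpha=\liminf_i\,\lim_j\,\xi(i,j),\qquad \beta=\inf_i\,\sup_j\,\zeta(i,j)$$

*for computable rational arrays $\xi$ and $\zeta$, with each row $\xi(i,\cdot)$ eventually constant.*

In particular, the covering number need not follow a power law. A single POMDP with $n\ge c+2$ states can have exponents $0$ and $n-c-1$. When the two exponents agree, their common value need not be computable.

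To explain the behavior of learning algorithms for predictive state representations (Littman, Sutton, and Singh 2002), Zhang, Littman, and Chen (2012) suggested comparing $\mathcal R$ with the set $\mathcal P$ of reachable *prediction vectors*. The success probability of a test, which is a finite action-observation sequence, is a linear function of the belief. The prediction vector lists the values of a basis of these functions. The choice of basis affects $C_{\mathcal P}$ only by constant factors.

**Corollary 2.** *Up to additive errors $O(\sqrt k)$, the pairs $\bigl(\log C_{\mathcal R}(2^{-k}),\log C_{\mathcal P}(2^{-k})\bigr)$ that arise from rational POMDPs, not required to be minimal, are exactly the pairs of profiles $(f,g)$ with $g\le f$.*

## Limits on Estimation and Planning

A POMDP with $n$ states has a covering number between 1 and $O(\delta^{-(n-1)})$. The guess $\delta^{-(n-1)/2}$, which uses only the number of states, is therefore correct within a factor $O(\delta^{-(n-1)/2})$. In the worst case, no algorithm improves this exponent by more than an absolute constant.

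**Theorem 3.** *Fix $n\ge c+2$ and put $D=n-c-1$.*

1. *Fix a rational $\delta_0>0$. No algorithm distinguishes the following two kinds of rational $n$-state POMDP, even when promised that its input is of one kind:*
   - *$C_{\mathcal R}(\delta_0)\le c$, and both covering exponents are $0$;*
   - *$C_{\mathcal R}(\delta)\ge(4\delta)^{-D}$ for all $\delta>0$, and both covering exponents are $D$.*
2. *There is a single rational $n$-state POMDP such that, for every $\varepsilon>0$, no algorithm with input $k$ estimates $C_{\mathcal R}(2^{-k})$ within a factor $2^{(D/2-\varepsilon)k}$ for all large $k$.*

The revised breadth-first search of Zhang, Littman, and Chen halts on every input. Theorem 3 shows that its guarantee needs some hypothesis such as their contraction assumption, and that the same is true of any other estimator.

Theorem 1 also describes undiscounted value functions. The optimal probability of reaching a goal state is the supremum of its finite-horizon versions. In a rational POMDP it therefore has the form $\sup_{v\in\Gamma}v\cdot b$ for an enumerable set $\Gamma$ of rational vectors, one for each finite policy tree. The converse holds for vectors bounded away from 0 and 1.

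**Theorem 4.** *Let $\eta>0$ be rational, and let $\Gamma\subseteq[\eta,1-\eta]^m$ be a nonempty enumerable set of rational vectors. From a program for $\Gamma$ one can compute a rational POMDP with one observation, a goal state, and $m$ distinguished states. From every belief $b$ on the distinguished states, its optimal probability of reaching the goal is $\sup_{v\in\Gamma}v\cdot b$. Its numbers of states and actions depend only on $m$.*

Take $m=1$. Since the values 0 and 1 are trivially attained, *the optimal goal probabilities of rational POMDPs are exactly the numbers in $[0,1]$ that are enumerable from below*. Some of these numbers are not computable. For $\eta<1/2$, we may also let $\Gamma$ contain $\eta$, and contain $1-\eta$ only if a given machine halts. This shows that the inapproximability theorem of Condon and Lipton holds for automata of one fixed size.

These results have three limitations. The constant $c$ is large, and we have not optimized it. The characterization does not distinguish covering numbers smaller than $2^{O(\sqrt{\log(1/\delta)})}$. Finally, the prescribed beliefs may take very long to reach. Under any policy and at any fixed time, the belief in Theorem 1 lies in a fixed set of at most $|A|^{t+1}$ points with probability at least $1-2^{-t}$. Our lower bounds therefore do not apply to measures that discard improbable beliefs.

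The construction also relies on exact equalities between products of probabilities, which leaves the following question.

**Open Problem.** Can the covering number be approximated for almost every choice of the nonzero probabilities of a POMDP?

## Conclusion

This paper makes two contributions. First, it shows that the reachable belief space of a finite rational POMDP can contain an isolated copy of any enumerable set of rational beliefs, at a cost of constantly many extra states and a subpolynomial factor in the covering number. Second, it uses this to characterize covering numbers up to that factor, to characterize covering exponents and optimal goal probabilities exactly, and to bound what any estimator can achieve. A computable complexity measure based on covering must restrict the class of models or take account of how hard beliefs are to reach.

## Appendix

**Proof of Lemma 1.** Guess $N=N_i$, emit $N_ix_i(j)$ times in pass $j$, choose $\mathit{last}=1$ in pass $d$, and execute every loop the correct number of times. This run has cost zero. After its $d$ rotations, the register is $N_ix_i$.

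Now take any complete run of cost $V$, and let $N_0\ge1$ be the value guessed in line 1. Until line 10, the counter $N$ changes only when it is copied. By the copy rule, $N$ and every amount copied from it differ from $N_0$ by at most the cost incurred so far.

Each emit decrements $U$, and $U$ is audited in line 10. Hence $\bigl||\nu|-N_0\bigr|\le V$. If $N_0\le(2d+2)V$, this gives $|\nu|\le(2d+3)V$.

Suppose instead that $N_0>(2d+2)V$. The same argument applied to $L$ shows that each pass executes `CHECK` at least $N_0-V>V$ times. Costs are integers, so each pass contains a `CHECK` of cost zero. At that moment $(N,J,M,\mathit{last})$ belongs to the set (1), say with indices $i$ and $j'$.

We have $|N_i-N_0|\le V<N_0/3$. Since $N_{i+1}\ge2N_i$, the index $i$ is the same in all passes.

Consider pass $j\le d$. The counter $J$ has received $j$ amounts, each within $V$ of $N_0$, and copying $J$ has changed it by at most $V$ in total. Therefore

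$$|J-jN_i|\le(2j+1)V<N_0-V\le N_i.$$

Since $J=j'N_i$, we get $j'=j$. Thus $\mathit{last}=\mathbf 1[j=d]$, and the run has exactly $d$ passes.

In pass $j$, the counter $M$ differs from the number of emits by at most $V$, and it equals $N_ix_i(j)$ at the `CHECK` of cost zero. Hence $|\nu_j-N_ix_i(j)|\le V$ for every $j$. When $V=0$, this second case applies and gives $\nu=N_ix_i$. □

**Proof of Lemma 2.** Let $w$ be a run of length $t$ that ends at vertex $q$, with counter vector $y$, register $\nu$ and penalty $F$. We claim that $v_0W_w$ has weight 1 on the source, $\nu$ on $1,\dots,d$, and $\Theta^{t+1}$ on cloak state $q$. Its only other weights are

$$2^{-h}F\Lambda^{\tau\cdot y}\ \text{ on }(q,\tau,0),\qquad |\nu|\,2^{-h}F\Lambda^{\tau\cdot y}\ \text{ on }(q,\tau,1).\tag{3}$$

This holds for the empty run, and each instruction preserves it. Adding $a$ multiplies (3) by $\Lambda^{\tau\cdot a}$. Auditing counter $l$ averages over $\tau_l$, which replaces $\Lambda^{\tau_ly_l}$ by $(\Lambda^{y_l}+\Lambda^{-y_l})/2$. An emit adds 1 to $\nu_1$ and adds the first weight in (3) to the second. A rotation permutes the register.

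After a complete run we have $y=0$. The letter *stop* then removes the source, the gate and the cloak, and puts weight $|\nu|F/\lambda$ on $*$. Each later letter fixes or rotates the register, and moves the remaining weight to $\bot$ while multiplying it by $\Theta$. This proves part 1.

Let $w$ be unfinished, of length $t$. If $w$ is not a run, its first offending letter empties the gate and sends the cloak to $\bot$. In all cases $*$ never receives weight, and one cloak state has weight $\Theta^{t+1}$. The other states start with total weight 2, so their total is at most $2\rho^t$. The ratio is at least $\lambda2^t$.

It remains to count vectors. For a run of length at most $t$, the vector is determined by the length and by $q$, $y$, $\nu$ and $F$. The entries of $y$ and $\nu$ are $O(t)$. The cost is also $O(t)$, because an addition increases $\|y\|$ by $O(1)$ and an audit decreases it by the audit's cost. So $F$ takes $2^{O(\sqrt t)}$ values.

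For an unfinished word that is not a run, the vector is determined by the length, the source weight in $\{0,1\}$, and $d$ register weights in $\{0,\dots,t\}$. The total count is $2^{O(\sqrt t)}$. □

**Proof of Theorem 1.** The numbers of letters and auxiliary states depend only on the graph and counters of Algorithm 1, so they are absolute constants. All probabilities are rational and computable from $d$, $\lambda$ and $p$.

By (2) and Lemma 2, a finished word with $\nu=0$ gives no belief. A finished word with $\nu\ne0$ gives

$$\frac{\pi(\nu/|\nu|)+G\,e_s}{1+G},\qquad G=\frac{F\Theta^t}{\lambda},\tag{4}$$

where $\pi$ is a cyclic shift and $s\in\{*,\bot\}$ is determined by $t$.

By Lemma 1, the words with $V=t=0$ give exactly the beliefs in part 1. A policy reaches such a belief with probability one by playing its word and starting again after each reset.

For every other finished word, $F\ge\lambda^2$ or $\Theta^t\ge\lambda^2$, so $G\ge\lambda$. Together with part 2 of Lemma 2, this proves part 2.

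The lower bound in part 3 holds because $\mathcal R$ is nonempty and contains an injective affine image of $X$. For the upper bound, put $\delta=2^{-k}$. Balls of radius $\delta$ around the $c$ auxiliary point masses cover $e_r$, the beliefs of unfinished words longer than $k$, and the beliefs (4) with $G\ge2/\delta$. The remaining unfinished words give $2^{O(\sqrt k)}$ beliefs.

The remaining finished words have $\lambda^{2V}\Theta^t\le\lambda2^{k+1}$, so $V,t=O(k)$. There are therefore $2^{O(\sqrt k)}$ choices of $(F,t,\pi)$. For each choice, (4) is a 1-Lipschitz function of $\nu/|\nu|$. It suffices to cover the set $Y_k$ of points $\nu/|\nu|$ that come from these runs.

By Lemma 1, either $|\nu|=O(k)$, which leaves $k^{O(1)}$ possibilities, or $\|\nu-N_ix_i\|\le dV$ for some $i$. In the second case,

$$\bigl\|\nu/|\nu|-x_i\bigr\|\le 2dV/N_i.$$

Since $N_i\ge2^{i-1}$, this is at most $\delta/2$ for all but $O(k)$ indices $i$. Each exceptional index allows $k^{O(1)}$ vectors $\nu$. Hence $C_{Y_k}(\delta)\le C_X(\delta/2)+k^{O(1)}$, and

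$$C_{\mathcal R}(\delta)\le2^{O(\sqrt k)}\bigl(1+C_X(\delta)\bigr).\qquad\square$$

**Proof of Theorem 2.** For part 1, drop the last coordinate, and let $K(k)$ count the half-open dyadic cubes of side $2^{-k}$ that meet $\mathcal R$. Reachable beliefs are rational and can be listed, so $K$ is enumerable from below. Also $K(k)\le K(k+1)\le2^{n-1}K(k)$. Thus $f(k)=\lceil\log K(k)\rceil$ is the required profile.

For part 2, subtract a constant so that $f(0)=0$. Enumerate the integer pairs $(k_l,m_l)$ with $0\le m_l\le f(k_l)$, and put

$$f_j(k)=\max\Bigl(0,\ \max_{l\le j}\bigl[m_l-D\max(0,k_l-k)\bigr]\Bigr).$$

Each $f_j$ has increments in $\{0,\dots,D\}$ and is constant beyond $\max_{l\le j}k_l$. The bounds on the increments of $f$ give $f_j\le f$, and $f_j$ increases pointwise to $f$.

Let $X_j\subset[0,1)^D$ consist of the points whose $k$-th binary digit, for every $k\ge1$, is zero outside the first $f_j(k)-f_j(k-1)$ coordinates. This is a finite set of rational points, computable from $j$. It meets exactly $2^{f_j(k)}$ cubes of side $2^{-k}$.

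Which cubes it meets depends only on $(f_j(1),\dots,f_j(k))$. This vector is nondecreasing in $j$ and has sum at most $Dk^2$, so it takes at most $1+Dk^2$ values. The enumerable set $\bigcup_jX_j$ therefore meets between $2^{f(k)}$ and $(1+Dk^2)2^{f(k)}$ cubes.

Embed this set in $\Delta_{D+1}$ by dividing by $D$ and appending the missing mass as a last coordinate. Theorem 1 completes the proof. □

**Proof of Lemma 3.** Let $m(j)$ be the least $m\ge1$ with $j\le m!$, and put

$$f(k)=\Bigl\lceil\sum_{j=1}^k a_{m(j)}\Bigr\rceil.$$

Its increments lie between 0 and $D$. It is enumerable from below, because an integer $l$ is at most $f(k)$ exactly when $l-1$ is less than the sum.

For $(m-1)!<k\le m!$, the ratio $f(k)/k$ is within $O(1/m)$ of a convex combination of $a_{m-1}$ and $a_m$. At $k=m!$, it is within $O(1/m)$ of $a_m$. □

**Proof of Corollary 1.** Take the profile $f$ of a POMDP, normalized to $f(0)=0$, and the approximations $f_j$ from the proof of Theorem 2. For each $k$, the integers $f_j(k)$ are eventually constant in $j$. The exponents are

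$$\liminf_k\,\lim_j\frac{f_j(k)}k\qquad\text{and}\qquad\inf_i\ \sup_{k\ge i,\ j}\frac{f_j(k)}k,$$

which have the stated forms.

Conversely, choose an integer $D\ge\max(1,\beta)$ and clip $\xi$ and $\zeta$ to $[0,D]$. This does not change $\alpha$ or $\beta$. The numbers $\beta_m=\min_{i\le m}\sup_j\zeta(i,j)$ are enumerable from below and converge to $\beta$.

Identify $m$ with a pair $(i,j)$ by a computable bijection. Put $u_m=\xi(i,j)$ if $j$ is the least index from which $\xi(i,\cdot)$ is constant, and $u_m=D$ otherwise. The second case is witnessed by a finite computation, so the numbers $u_m$ are enumerable from below.

The first case occurs exactly once for each $i$, so $\liminf u_m=\alpha$. The second occurs infinitely often. Hence $a_m=\min(u_m,\beta_m)$ has lower limit $\alpha$ and upper limit $\beta$. Apply Lemma 3 and Theorem 2. □

**Proof of Corollary 2.** The set $\mathcal P$ is a rational linear image of $\mathcal R$. Counting cubes as in Theorem 2 gives it a profile $g$, and $g\le f+O(1)$. Adding a constant to $f$ gives $g\le f$.

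Conversely, build the POMDPs of Theorem 2 for $f$ and for $g$. In the first, vectors supported on $1,\dots,d$ with sum zero remain of this form under every action. Every test therefore vanishes on them, and predictions depend only on the belief with these $d$ states merged. The count in the proof of Theorem 1, with $Y_k$ replaced by one point, covers these predictions with $2^{O(\sqrt k)}$ balls.

Add an action *look*. In the first POMDP it leads to the reset state. In the second it sends each state to a new absorbing state with its own observation. This adds finitely many beliefs. It also makes the prediction vector an injective linear function of the belief on the original states of the second POMDP.

Finally, add an initial state that moves to either reset state with probability $1/2$, and give the two reset states different observations. The combined POMDP has

$$\log C_{\mathcal R}(2^{-k})=\max(f(k),g(k))+O(\sqrt k),\qquad \log C_{\mathcal P}(2^{-k})=g(k)+O(\sqrt k).\qquad\square$$

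**Proof of Theorem 3.** For part 1, given a Turing machine, let $X$ be empty if it runs forever, and the set of all rational points of $\Delta_{D+1}$ if it halts. A program enumerating $X$ is computable from the machine. Apply Theorem 1 with $\lambda\ge\max(2,2/\delta_0)$. Part 3 of that theorem gives the exponents in both cases.

If $X$ is empty, every reachable belief is within $2/(\lambda+1)\le\delta_0$ of one of $c$ point masses.

Otherwise, project onto the first $D$ coordinates. The closure of the image of $\mathcal R$ contains $\{x\ge0:\sum_jx_j\le1/2\}$, whose volume is $2^{-D}/D!$. Each ball projects into a set of volume at most $(2\delta)^D/D!$. Thus $C_{\mathcal R}(\delta)\ge(4\delta)^{-D}$. Distinguishing the two cases would decide the halting problem.

For part 2, let $a_m=D$ if the $m$-th machine halts, and $a_m=0$ otherwise. Lemma 3 and Theorem 2 give an $n$-state POMDP with

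$$\log C_{\mathcal R}(2^{-m!})=(a_m+o(1))\,m!.$$

For all large $m$, an estimate of the stated accuracy at $k=m!$ would exceed $2^{Dk/2}$ exactly when the $m$-th machine halts. This is impossible. □

**Proof of Theorem 4.** Choose $\lambda\ge2$ with $1/(\lambda+1)\le\eta$. Put $d=2^m$, and identify the states $1,\dots,d$ with the subsets of $\{1,\dots,m\}$. For $v\in\Gamma$, let $x_v$ be the distribution of a random subset that contains each $l$ independently with probability $v_l(\lambda+1)/\lambda\le1$. Apply the construction of Theorem 1 to $X=\{x_v:v\in\Gamma\}$.

Take $m$ copies of the resulting POMDP, and remove the observations. The distinguished states are the copies of $r$. In each copy, redirect all transitions into $r$ to a new *waiting* state, which the old actions fix.

Add an absorbing goal, an absorbing trap, and an action *commit*. In copy $l$, this action sends the waiting state to $r$, sends the subsets containing $l$ to the goal, and sends every other state to the trap.

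A plan is a sequence of attempts, each consisting of a word $w$ followed by *commit*. The probability that an attempt ends in the goal or the trap is the same in every copy. Conditional on this event, the state just before *commit* is distributed as the belief in (2) given by $w$, or as $e_r$ if $w$ is empty.

If this belief is $(\lambda x_v+e_*)/(\lambda+1)$, the conditional goal probability in copy $l$ is $v_l$. Otherwise, by part 2 of Theorem 1, it is at most $1/(\lambda+1)\le\eta$ in every copy. Since $\Gamma$ is nonempty and its entries are at least $\eta$, no plan achieves more than $\sup_{v\in\Gamma}v\cdot b$.

Repeating the attempt for $x_v$ ends in the goal or the trap with probability one, and achieves $v\cdot b$. □

## References

Almagor, S.; Boker, U.; and Kupferman, O. 2011. What's decidable about weighted automata? In *Proceedings of ATVA-2011*.

Blondel, V. D., and Canterini, V. 2003. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36(3).

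Condon, A., and Lipton, R. J. 1989. On the complexity of space bounded interactive proofs. In *Proceedings of FOCS-1989*.

Freivalds, R. 1981. Probabilistic two-way machines. In *Proceedings of MFCS-1981*.

Hardy, G. H., and Ramanujan, S. 1918. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society* (2) 17.

Hochman, M., and Meyerovitch, T. 2010. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171(3).

Hsu, D.; Lee, W. S.; and Rong, N. 2007. What makes some POMDP problems easy to approximate? In *Proceedings of NIPS-2007*.

Jurgens, A. M., and Crutchfield, J. P. 2021. Divergent predictive states: The statistical complexity dimension of stationary, ergodic hidden Markov processes. arXiv:2102.10487.

Littman, M. L.; Sutton, R. S.; and Singh, S. 2002. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*.

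Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rote, G. 2025. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. In *Proceedings of MFCS-2025*.

Zhang, Z.; Fu, Q.; Zhang, X.; and Liu, Q. 2016. Reasoning and predicting POMDP planning complexity via covering numbers. *Frontiers of Computer Science* 10(4).

Zhang, Z.; Hsu, D.; and Lee, W. S. 2014. Covering number for efficient heuristic-based POMDP planning. In *Proceedings of ICML-2014*.

Zhang, Z.; Littman, M.; and Chen, X. 2012. Covering number as a complexity measure for POMDP planning and learning. In *Proceedings of AAAI-2012*.

Zhu, Y., and Lu, Y. 2026. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.
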